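# L1-Norm Best-Fit Lines for Data with a Dominating Coordinate: A Counterexample and Three Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Brooks and Dulá [2019] asserts that a weighted-median algorithm finds an L1-norm best-fit line through the origin whenever the same coordinate dominates every data point. That theorem is false, as four points in $\mathbb{R}^4$ show. Three corrected statements are proved by elementary arguments. First, the algorithm is exact if the sum of the absolute values in one coordinate is at least twice that in all other coordinates combined. Second, the original statement holds for $n$ points in $\mathbb{R}^m$ precisely when $\min(m,n)\le 3$. Third, under the original hypothesis the error is at most $C\approx 1.2647$ times the optimum. Both $2$ and $C$ are the best constants independent of $m$ and $n$.

**Keywords.** L1-norm line fitting; weighted median; dominating coordinate; rank-one approximation; intersection of balls

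## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb{R}^m$, with $m\ge2$. A nonzero vector $v$ defines an *L1-norm best-fit line* if it minimizes

$$E(v)=\sum_{i=1}^n\min_{\alpha_i\in\mathbb{R}}\|x_i-\alpha_iv\|_1. \tag{1}$$

This problem is NP-hard [Gillis and Vavasis, 2018]. It becomes easy if all fitted points must preserve the same coordinate. Algorithm 1, recalled in Section 3, solves this restricted problem for each coordinate and keeps the best result.

Theorem 4 of Brooks and Dulá [2019] asserts that Algorithm 1 minimizes (1) whenever some coordinate $j'$ satisfies

$$|x_{ij'}|>\sum_{j\ne j'}|x_{ij}|,\qquad i=1,\dots,n. \tag{2}$$

**This assertion is false, so it has no proof at full strength.** The points

$$(7,3,3,0),\qquad(7,0,3,3),\qquad(7,3,0,3),\qquad(8,0,0,0) \tag{3}$$

satisfy (2). Algorithm 1 returns the first coordinate axis, with error $18$. The vector $(7,3,3,3)$ with multipliers $1,1,1,0$ gives error $17$.

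We verify and extend this example in Section 3. In Section 4 we correct the assertion by strengthening its hypothesis (Theorem 2), by restricting the size of the data (Theorem 3), and by weakening its conclusion (Theorem 4). Theorem 2 is the direct replacement in arbitrary dimension, and its proof uses only the triangle inequality. No proof here uses linear programming or relies on a result of Brooks and Dulá.

### 1.1 Notation and Definitions

All norms and balls are L1 norms and closed L1 balls. We write $\operatorname{dist}(x,v)=\min_\alpha\|x-\alpha v\|$ and denote the optimal value of (1) by $E^*$. The first unit vector is $e^1$, and $\mathbf 1$ is a vector of ones.

We take the distinguished coordinate to be $j'=1$ and write $x_i=(t_i,y_i)$, with $t_i\in\mathbb{R}$ and $y_i\in\mathbb{R}^{m-1}$. Condition (2) then reads $|t_i|>\|y_i\|$.

A *weighted median* of numbers $a_i$ with weights $w_i>0$ is a minimizer $c$ of $\sum_iw_i|a_i-c|$. Suppose that the numbers below $c$ carry less than half of the total weight, and so do the numbers above $c$. Then $c$ is the only weighted median, because this convex function increases on moving away from $c$ in either direction.

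A *window* of length $\ell$ in $\mathbb{R}^d$ is a zero-one vector whose ones occupy $\ell$ cyclically consecutive positions. For $0<\ell<d$ there are $d$ windows, and each position is covered by $\ell$ of them.

### 1.2 Previous Related Work

The weighted-median algorithm is due to Brooks et al. [2017]. Tsagkarakis et al. [2016] and Chierichetti et al. [2017] study the same restriction of (1), and the latter prove an approximation factor of $2$ for arbitrary data. Brooks and Dulá [2019] show that these methods are equivalent and are exact for $m=2$. Our counterexample affects none of these results. Pinkus [2012] gives a different setting, that of totally positive matrices, in which a best L1-norm approximation preserves rows and columns of the data. We know of no earlier correction of the assertion about (2).

Several of our ingredients are known. Proposition 1(a) is a quantitative form of the observation that a dominating coordinate of a line is preserved by projection [Brooks and Dulá, 2019, Theorem 1]. Proposition 2 is classical [Hanner, 1956; Lindenstrauss, 1964], and its use in Theorem 3 follows the ball-intersection method of Nachbin [1950]. Combining residuals with a coefficient of absolute value at most one, as we do there, is a device used by Chierichetti et al. [2017].

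Our examples exploit the familiar fact that a coordinatewise median can lie outside the convex hull of the data. Barak and Talgam-Cohen [2026] use a similar majority pattern in facility location.

## 2 Elementary Properties of the L1 Norm

This section records two facts. The first suffices for Theorem 2, and the second is needed only for Theorem 3.

### 2.1 The Triangle Inequality Handles Both Kinds of Lines

**Proposition 1.** *Let $x=(t,y)$ and $v=(s,u)$.*

*(a) If $s=1$, then $\|y-tu\|\le\max(1,\|u\|)\operatorname{dist}(x,v)$.*

*(b) If $\|u\|\ge|s|$, then $\operatorname{dist}(x,v)\ge|t|-\|y\|$.*

*Proof.* For every $\alpha$, we have $\|y-tu\|\le\|y-\alpha u\|+|t-\alpha|\,\|u\|$, which gives (a). For (b),

$$|t-\alpha s|+\|y-\alpha u\|\ge|t|-|\alpha||s|+|\alpha|\|u\|-\|y\|\ge|t|-\|y\|.\qquad\square$$

### 2.2 Pairwise Intersecting Balls Sometimes Share a Point

**Proposition 2.** *Let $p_1,\dots,p_n\in\mathbb{R}^d$ and $r_1,\dots,r_n\ge0$ satisfy $\|p_i-p_k\|\le r_i+r_k$ for all $i,k$. If $d\le2$ or $n\le3$, then some $q$ satisfies $\|p_i-q\|\le r_i$ for all $i$.*

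*Proof.* For $d=1$, take $q=\max_i(p_i-r_i)$. For $d=2$, use $|a|+|b|=\max(|a+b|,|a-b|)$ and apply the case $d=1$ separately to the coordinates $a+b$ and $a-b$.

For $n\le3$, repeat points if necessary so that $n=3$. Let $q$ be their coordinatewise median and put $\delta_i=\|p_i-q\|$. The median of three numbers lies between any two of them, so

$$\delta_i+\delta_k=\|p_i-p_k\|\le r_i+r_k\qquad(i\ne k).$$

If $\delta_i\le r_i$ for all $i$, we are done. Otherwise, say $\delta_1>r_1$, and move $q$ a distance $\delta_1-r_1$ toward $p_1$. Its distance to $p_1$ becomes $r_1$, and its distance to each other $p_k$ is at most $\delta_k+\delta_1-r_1\le r_k$. $\square$

## 3 The Weighted-Median Algorithm and a Family of Counterexamples

The following is the algorithm of Brooks and Dulá [2019, Section 3], in the form given by their Proposition 4.

---

**Algorithm 1.** For each $j=1,\dots,m$, compute

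$$z_j=\min_{v:\,v_j=1}\sum_{i=1}^n\|x_i-x_{ij}v\|. \tag{4}$$

Return a minimizer $v^*$ belonging to the smallest $z_j$.

---

Problem (4) separates by coordinates. Each $v_\ell$ is a weighted median of the ratios $x_{i\ell}/x_{ij}$ with weights $|x_{ij}|$, taken over the points with $x_{ij}\ne0$. A point with $x_{ij}=0$ contributes $\|x_i\|$ regardless of $v$. However ties are broken,

$$E(v^*)\le\min_jz_j\le z_1=\min_{q\in\mathbb{R}^{m-1}}\sum_{i=1}^n\|y_i-t_iq\|. \tag{5}$$

**Theorem 1.** *There are data on which every possible output of Algorithm 1 is suboptimal, in each of the following settings:*

*(a) any prescribed $m,n\ge4$, with $|t_i|>\|y_i\|$ for all $i$;*

*(b) any prescribed $\kappa<2$ and suitable $m,n$, with $|t_i|>\kappa\|y_i\|$ for all $i$.*

*Proof.* Fix $k\ge1$, and let $\chi_1,\dots,\chi_{2k+1}$ be the windows of length $k+1$ in $\mathbb{R}^{2k+1}$. Take

$$x_i=(6k+1,\,3\chi_i)\quad(1\le i\le2k+1),\qquad x_{2k+2}=(6k+2,\,0).$$

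The case $k=1$ is (3).

Suppose coordinate $1$ is preserved. In each other coordinate, the nonzero ratio has total weight $(k+1)(6k+1)$. The ratio zero has total weight $k(6k+1)+6k+2$, which is larger by one. Hence $e^1$ is the only minimizer in (4), and

$$z_1=E(e^1)=3(k+1)(2k+1)=6k^2+9k+3.$$

For $j>1$, coordinate $j$ vanishes at $k$ of the window points and at the last point. Therefore

$$z_j\ge k(9k+4)+6k+2=9k^2+10k+2>z_1,$$

and the algorithm returns $e^1$.

Now take $v=(6k+1,3\cdot\mathbf 1)$, with multiplier $1$ for the window points and $0$ for the last point. This gives

$$E(v)\le3k(2k+1)+6k+2=E(e^1)-1.$$

Since $(6k+1)/(3k+3)\to2$, part (b) follows.

For (a), start from (3) and replace $x_4$ by $n-3$ copies of $x_4/(n-3)$. This changes neither (1) nor (4). Then append $m-4$ zero coordinates. Each new coordinate has $z_j=\sum_i\|x_i\|=47>18$, so the algorithm still returns $e^1$, while $E^*\le17$. $\square$

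The faulty step in the argument of Brooks and Dulá is the appeal to their Theorem 2 to conclude that $\alpha v_1$ has the sign of the dominating coordinate $t$. That theorem concerns the sign of the residual $t-\alpha v_1$. For example, projecting $(10,-3,-3,-3)$ onto the line defined by $(7,3,3,3)$ means minimizing $|10-7\alpha|+9|1+\alpha|$, and the only minimizer is $\alpha=-1$.

## 4 Corrected Guarantees for the Weighted-Median Algorithm

We begin with a condition that works in every dimension. It asks for domination by a factor of two, but only in total, so individual points need not satisfy (2).

**Theorem 2.** *If $\sum_i|t_i|\ge2\sum_i\|y_i\|$, then Algorithm 1 returns an L1-norm best-fit line.*

*Proof.* By (5), it suffices to show that $E(v)\ge z_1$ for every $v=(s,u)\ne0$. If $\|u\|\le|s|$, rescale so that $s=1$. Proposition 1(a) gives

$$E(v)\ge\sum_i\|y_i-t_iu\|\ge z_1.$$

Otherwise, Proposition 1(b) and the choice $q=0$ in (5) give

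$$E(v)\ge\sum_i\bigl(|t_i|-\|y_i\|\bigr)\ge\sum_i\|y_i\|\ge z_1.\qquad\square$$

By Theorem 1(b), no constant below $2$ works in all dimensions, even if the inequality is imposed on every point.

We now return to the original hypothesis, allowing equality: $|t_i|\ge\|y_i\|$ for all $i$. Discard zero points and write $x_i=t_ia_i$, where $a_i=(1,p_i)$ and $\|p_i\|\le1$. Then

$$E(v)=\sum_i|t_i|\operatorname{dist}(a_i,v),\qquad z_1=\min_q\sum_i|t_i|\,\|p_i-q\|. \tag{6}$$

The next theorem covers every size that Theorem 1(a) leaves open.

**Theorem 3.** *If $|t_i|\ge\|y_i\|$ for all $i$ and $\min(m,n)\le3$, then Algorithm 1 returns an L1-norm best-fit line.*

*Proof.* Fix $v$, and write $r_i=\operatorname{dist}(a_i,v)=\|a_i-\alpha_iv\|$. Given two indices, label them so that $\alpha_k=\theta\alpha_i$ with $|\theta|\le1$. Proposition 1(a), applied to the line defined by $a_i$, gives

$$\|p_k-p_i\|\le\|a_k-\theta a_i\|=\|(a_k-\alpha_kv)-\theta(a_i-\alpha_iv)\|\le r_k+r_i.$$

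By Proposition 2, some $q$ has $\|p_i-q\|\le r_i$ for all $i$. Thus $z_1\le E(v)$ by (6), and (5) completes the proof. $\square$

Finally, we determine what the original hypothesis guarantees when $m$ and $n$ are unrestricted. The convex function

$$h(\alpha)=\frac1\alpha+\frac{(\alpha-1)^2}{2},\qquad\alpha>0,$$

attains its minimum at the root $\beta\in(1,3/2)$ of $\beta^3=\beta^2+1$. Put $C=1/h(\beta)\approx1.2647$.

**Theorem 4.** *If $|t_i|\ge\|y_i\|$ for all $i$, then $E(v^*)\le CE^*$. No smaller constant is valid for all $m$ and $n$, even under the strict condition (2).*

*Proof.* **Upper bound.** Fix $v=(s,u)\ne0$. By (5) and (6), it suffices to find one $q$ such that

$$\|p-q\|\le C\operatorname{dist}((1,p),v)\qquad\text{whenever }\|p\|\le1.$$

If $\|u\|\le C|s|$, then $q=u/s$ works by Proposition 1(a). Otherwise, rescale so that $\|u\|=1$ and $0\le s<1/C$. Take $q=\mu u$, where $\mu=C+Cs-1\in[0,C]$. With $f(\alpha)=\|p-\alpha u\|$, we must show that

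$$f(\mu)\le Cf(\alpha)+C|1-s\alpha|\qquad\text{for all }\alpha. \tag{7}$$

If $\alpha\le-1$, then $f(\mu)\le1+\mu=C(1+s)\le C|1-s\alpha|$.

Next suppose $-1\le\alpha\le\max(1,\mu)$. The inequality $|\mu-\alpha|\le C(1-s\alpha)$ is an equality at $\alpha=-1$. It holds at $\alpha=\mu$ because $s\mu\le1$, and at $\alpha=1$ because $|\mu-1|\le(C-1)+(1-Cs)$. By convexity it holds on the whole interval. Since $f(\mu)\le f(\alpha)+|\mu-\alpha|$, we obtain (7).

Finally suppose $\alpha\ge\max(1,\mu)$. Convexity of $f$ and $f(0)\le1$ give $f(\mu)\le1-\mu/\alpha+(\mu/\alpha)f(\alpha)$. Also $f(\alpha)\ge\alpha-1$ and $\mu/\alpha\le C$. Hence

$$
\begin{aligned}
f(\mu)-Cf(\alpha)&\le1-\frac\mu\alpha-\Bigl(C-\frac\mu\alpha\Bigr)(\alpha-1)\\
&=\frac2\alpha\bigl(1-Ch(\alpha)\bigr)+C(s\alpha-1)\frac{\alpha-2}{\alpha^2}\\
&\le C|1-s\alpha|,
\end{aligned}
$$

where the last step uses $Ch(\alpha)\ge1$ and $|\alpha-2|\le\alpha^2$. This proves (7).

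**Sharpness.** Let $k$ be a large even integer, $d=\lfloor\beta k\rfloor$, and $w=2k-d+1$. Then $k<d\le3k/2$ and $1\le w\le k$. With $\chi_1,\dots,\chi_d$ the windows of length $k$ in $\mathbb{R}^d$, take

$$x_i=(k+1,\chi_i)\quad(1\le i\le d),\qquad x_{d+1}=w\Bigl(k+1,-\frac kd\mathbf 1\Bigr).$$

These points satisfy (2). Put $L=w(k+1)(1+k/d)$. The vector $(k+1,\mathbf 1)$ with multipliers $1,\dots,1,-wk/d$ shows that

$$E^*\le d(d-k)+L. \tag{8}$$

Suppose coordinate $1$ is preserved. In each other coordinate, the positive, zero, and negative ratios have weights proportional to $k$, $d-k$, and $w$. These sum to $2k+1$, so zero is the only weighted median. Thus $e^1$ is the only minimizer in (4), and $z_1=E(e^1)=k(2k+1)$.

For $j>1$ and any $v=(s,u)$ with $v_j=1$, consider three disjoint groups of terms in (4).

1. The $d-k$ window points with $x_{ij}=0$ contribute at least $2k(d-k)$.
2. The first coordinates of the other $k$ window points and of $x_{d+1}$ contribute $k|k+1-s|+w|k+1+sk/d|$. This is at least $L$, by $k\ge wk/d$ and the triangle inequality.
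3. The remaining coordinates of those $k$ window points contribute $\sum\|\chi_i-u\|$. Their windows are $k$ consecutive shifts, so they form $k/2$ pairs that differ by a shift of $k/2$. As $d-k\le k/2$, paired windows have disjoint zero sets and are at distance $2(d-k)$. The contribution is therefore at least $k(d-k)$.

Consequently,

$$z_j\ge3k(d-k)+L\qquad(j>1). \tag{9}$$

As $k\to\infty$, we have $z_1/(2k^2)\to1$ and $L/(2k^2)\to1/\beta-(\beta-1)/2$. After division by $2k^2$, the right side of (9) tends to $\beta+1/\beta-1>1$, so the algorithm returns $e^1$ for large $k$. After the same division, the right side of (8) tends to $h(\beta)=1/C$. Hence no factor below $C$ is valid. $\square$

## 5 Conclusions

A shared dominating coordinate guarantees that the weighted-median algorithm is exact precisely when there are at most three coordinates or at most three points. For data of unrestricted size, it guarantees the factor $C\approx1.2647$ and nothing better. Exactness in every dimension is restored when one coordinate dominates by a factor of two in total, and this follows from two applications of the triangle inequality. We have not determined the best constants for a fixed dimension $m\ge4$.

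## References

Z. Barak and I. Talgam-Cohen. Ex-ante versus Ex-post: Egalitarian Facility Location Mechanism Design. arXiv:2608.14499, 2026.

J.P. Brooks and J.H. Dulá. Approximating L1-Norm Best-Fit Lines. *Optimization Online*, manuscript dated January 2, 2019. https://optimization-online.org/2019/01/7022/.

J.P. Brooks, J.H. Dulá, A.L. Pakyz, and R.E. Polk. Identifying Hospital Antimicrobial Resistance Targets via Robust Ranking. *IISE Transactions on Healthcare Systems Engineering*, 7(3):121–128, 2017.

F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D.P. Woodruff. Algorithms for $\ell_p$ Low-Rank Approximation. In *Proceedings of the 34th International Conference on Machine Learning*, pages 806–814, 2017.

N. Gillis and S.A. Vavasis. On the Complexity of Robust PCA and $\ell_1$-Norm Low-Rank Matrix Approximation. *Mathematics of Operations Research*, 43(4):1072–1084, 2018.

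O. Hanner. Intersections of Translates of Convex Bodies. *Mathematica Scandinavica*, 4:65–87, 1956.

J. Lindenstrauss. Extension of Compact Operators. *Memoirs of the American Mathematical Society*, 48, 1964.

L. Nachbin. A Theorem of the Hahn–Banach Type for Linear Transformations. *Transactions of the American Mathematical Society*, 68:28–46, 1950.

A. Pinkus. On Best Rank $n$ Matrix Approximations. *Linear Algebra and its Applications*, 437, 2012.

N. Tsagkarakis, P.P. Markopoulos, and D.A. Pados. On the L1-Norm Approximation of a Matrix by Another of Lower Rank. In *15th IEEE International Conference on Machine Learning and Applications*, pages 768–773, 2016.
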